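# Risk-Sensitive Combinatorial Rent-or-Buy: Universality and Limits of the Bahncard Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk-averse operator seldom faces a single rent-or-buy decision: peak charges overlap, investments interact, and discounts expire. We study the Conditional Value-at-Risk (CVaR)-competitive ratio of problems with many items, in which the rent is a set function of the items not yet bought. We obtain three main results. (1) With *submodular* rents, the problem reduces to the Bahncard problem for every realization of the algorithm's randomness. At every risk level, its optimal ratio and its consistency–robustness frontier are exactly those of a single Bahncard, and submodularity is necessary for this. The same ratio is optimal for expiring cards and for peak-aware scheduling of indivisible units under overlapping charges. (2) In a large bounded-degree network of items, risk can be *diversified away* if and only if deleting a few items breaks the network into small pieces. (3) Beyond submodularity, *randomization can be useless*. With a full discount, the optimal ratio at every risk level is exactly $2$ for fractionally subadditive rents and $\Theta(\log n/\log\log n)$ for subadditive rents, and deterministic algorithms attain both bounds.

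## 1. INTRODUCTION

Many operational decisions in energy systems weigh a recurring payment against a one-time investment. Randomizing the time of investment lowers the expected cost, but exposes the operator to unlucky runs. This exposure has been studied through tail constraints [6, 5, 2] and through the CVaR-competitive ratio of Christianson et al. [4]. Himmelreich, Christianson, and Wierman [10] analyze the latter for the Bahncard problem with a permanent discount, and apply it to peak-aware energy scheduling [18].

These CVaR analyses concern a single decision. For *expected* cost, much more is known. Karlin, Kenyon, and Randall [12] show that expiring Bahncards and TCP acknowledgment are no harder than ski rental, and Lotker et al. [14] decompose multislope ski rental into ordinary instances. Basiak et al. [2] extend the TCP result to the trade-off between expected and worst-case cost. Closest to our model is the work of Zhang and Conitzer [17]. They introduce ski rental with submodular rents and prices, prove the optimal deterministic and randomized ratios $2$ and $e/(e-1)$, and rule out constant ratios for several relaxations of their model.

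Guarantees in expectation do not determine risk, which depends on the joint distribution of all decisions. Independent decisions reduce risk, while interacting investments may have to be made together. We therefore pursue two goals: to *identify the rent-or-buy problems that have exactly the risk profile of one Bahncard*, and to *determine when scale removes that risk and when interactions remove the benefit of randomization*.

Our positive results follow an offline optimum under randomly scaled prices, in the tradition of [12, 17], and use standard tools [9, 11, 16]. Their risk-neutral cases are known for submodular rents with a full discount [17] and for expiring cards [12]. The new ingredients are a comparison that holds run by run, with a different threshold distribution allowed for each item, and the lower bounds. Section 3 states the results and Section 4 proves them.

## 2. BACKGROUND

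We first fix the performance metric, and then the problems.

**Definition 2.1.** *For $\delta\in[0,1)$ and a random cost $X$ with CDF $F_X$, let $\mathrm{CVaR}_\delta[X]=\frac1{1-\delta}\int_\delta^1F_X^{-1}(u)\,du$. The $\delta$-CR of an online algorithm is $\sup_\sigma \mathrm{CVaR}_\delta[\mathrm{ALG}(\sigma)]/\mathrm{OPT}(\sigma)$, over inputs $\sigma$ fixed in advance.*

CVaR is monotone, subadditive, positively homogeneous, and commutes with adding constants [1]. It is at least the mean. For $\delta>0$, it equals the mean only if $X$ is almost surely constant.

Fix a discount factor $\beta\in[0,1)$ and put $\kappa=\beta/(1-\beta)$. In the normalized Bahncard problem [8, 10], a season has unknown length $s$. The cost of buying at time $\theta$ and the offline optimum are
$$B(\theta,s)=\kappa s+\min\{\theta,s\}+\mathbf 1\{\theta\le s\},\qquad B^*(s)=\kappa s+\min\{1,s\}.$$
A strategy is a random threshold $\Theta\in(0,\infty]$, and the *Bahncard ratio* is
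$$\alpha_\delta=\inf_\Theta\ \sup_{s>0}\ \mathrm{CVaR}_\delta[B(\Theta,s)]/B^*(s).$$
It is known that $\alpha_0=e/(e-1+\beta)$, attained by a threshold in $(0,1]\cup\{\infty\}$ [8, 12]. For $\beta=0$, a delay differential equation determines $\alpha_\delta$ [4]. For $\beta>0$, [10] gives such an equation subject to a validity condition, on which our results do not depend.

**Definition 2.2.** *A* rent-or-buy instance *has a set $E$ of $n$ items with prices $c_i>0$. Round $t$ reveals a nondecreasing rent $h_t:2^E\to\mathbb R_+$ with $h_t(\emptyset)=0$, and a base cost $b_t\ge\kappa h_t(E)$. The algorithm may then buy items permanently, after which it pays $b_t+h_t(M)$, where $M$ is the set of items still missing.*

The condition on $b_t$ says that purchases cannot reduce a round's cost below a $\beta$-fraction. Write $b=\sum_tb_t$, $H=\sum_th_t$, and $y(S)=\sum_{i\in S}y_i$ for a vector $y$. Buying $S$ at the start costs $\mathrm{cost}(S)=b+c(S)+H(E\setminus S)$, and $\mathrm{OPT}=\min_S\mathrm{cost}(S)$.

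We use three nested classes of rents [13]. A rent is *submodular* if $h(M\cup M')+h(M\cap M')\le h(M)+h(M')$. It is *XOS*, or fractionally subadditive, if it is a maximum of nonnegative additive functions. It is *subadditive* if $h(M\cup M')\le h(M)+h(M')$.

**Definition 2.3.** *In a* leasing instance*, the algorithm buys leases of price $1$. Let $X(t)$ count those bought through round $t$, with $X(0)=0$. Round $t$ reveals convex, eventually zero functions $g_{t,r}:\mathbb Z_+\to\mathbb R_+$ for $0\le r<t$, and a base cost $b_t\ge\kappa\sum_rg_{t,r}(0)$. After buying, the algorithm pays $b_t+\sum_rg_{t,r}(X(t)-X(r))$.*

Multiples of $(1-x)^+$ give Fleischer's original problem with expiring cards [8], as well as discrete-time TCP acknowledgment. General convex functions model reservations of several units of capacity.

**Definition 2.4.** *Given a predicted set $\hat S\subseteq E$, an algorithm is $\mu$-consistent if $\mathbb E[\mathrm{ALG}]\le\mu\cdot\mathrm{cost}(\hat S)$ on every input. It is $\nu$-robust if its $\delta$-CR is at most $\nu$ for every $\hat S$.*

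Robustness is the notion of [10], and consistency implies ratio $\mu$ whenever $\hat S$ is optimal. In the Bahncard problem, the prediction is "buy" or "do not buy", and following it costs $1+\kappa s$ or $(1+\kappa)s$.

## 3. RESULTS

We begin with the reduction. It lifts arbitrary Bahncard strategies, including those of [4, 10], without loss.

**Theorem 3.1.** *Assign each item $i$ a Bahncard strategy with inverse CDF $\phi_i$. There is an online algorithm for submodular rents, using one uniform $U\in(0,1)$, with the following property. For every input there are $b_0\ge0$ and $s_i\ge0$, not depending on $U$, such that*
$$\mathrm{ALG}\le b_0+\sum_ic_iB(\phi_i(U),s_i)\quad\text{for every }U,\tag{1}$$
$$\mathrm{cost}(S)\ge b_0+\sum_{i\in S}c_i(1+\kappa s_i)+\sum_{i\notin S}c_i(1+\kappa)s_i\quad\text{for every }S.\tag{2}$$
*For every $\delta$ and $\beta$, the optimal $\delta$-CR for submodular rents is exactly $\alpha_\delta$.*

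The algorithm solves one submodular minimization problem per round. Since (1) holds in every run, it preserves the guarantees of the given strategies at all risk levels at once, along with their worst-case bounds. Expiry does not raise the ratio either.

**Theorem 3.2.** *For every $\delta$ and $\beta$, the optimal $\delta$-CR for leasing, and for the Bahncard problem with any validity period, is exactly $\alpha_\delta$.*

For the energy application, let $E$ be a set of peak charges, such as on-peak, monthly, and annual charges. Those in $W_t\subseteq E$ apply in round $t$. Demand $d_t$ is met by drawing $v_t\in[0,d_t]$ from the grid at price $p_t\in[\beta p_g,p_g]$, and generating the rest at price $p_g$ without capacity or ramping limits. The bill is
$$\sum_t\big(p_tv_t+p_g(d_t-v_t)\big)+\sum_ic_i\max_{t:\,i\in W_t}v_t.$$

**Corollary 3.3.** *If $d_t$ and $v_t$ must be integers, the optimal $\delta$-CR is $\alpha_\delta$. If they may be real, it is $e/(e-1+\beta)$ for every $\delta$, and a deterministic algorithm attains it.*

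Thus the risk premium $\alpha_\delta-\alpha_0$ comes from indivisibility. One might expect it to vanish also when there are many items. To test this, let $\Gamma_n$ be a graph on $n$ unit-price items. A rent is *$\Gamma_n$-local* if it is a nonnegative combination of the submodular functions $\mathbf 1\{i\in M\}$ and $\mathbf 1\{M\cap e\ne\emptyset\}$, for vertices $i$ and edges $e$. The sequence $(\Gamma_n)$ is *breakable* if deleting $o(n)$ vertices leaves components of size $o(n)$. Paths and grids are breakable, while expanders are not.

**Theorem 3.4.** *Fix $\delta\in(0,1)$ and $\beta$, and let $(\Gamma_n)$ have bounded degree. Online algorithms with $\mathrm{CVaR}_\delta[\mathrm{ALG}]\le\alpha_0\,\mathrm{OPT}+o(n)$, uniformly over $\Gamma_n$-local inputs, exist if and only if $(\Gamma_n)$ is breakable.*

We next show that Theorem 3.1 cannot be extended to a larger class. A *minor* of $h$ is a function $M\mapsto h(M\cup Z)-h(Z)$ on a ground set $E'\subseteq E\setminus Z$.

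**Theorem 3.5.** *Let $\mathcal H$ be a class of rents that contains the additive functions and is closed under positive scaling and minors. For each $\beta$, its optimal $\delta$-CR equals $\alpha_\delta$ for all $\delta$ if and only if every member of $\mathcal H$ is submodular.*

For the two larger classes, the risk level has little or no effect.

**Theorem 3.6.** *Let $\delta,\beta\in[0,1)$.*

*(a) For XOS rents, the optimal $\delta$-CR lies in $[\frac2{1+\beta},\,2-\beta]$, and it equals $\frac2{1+\beta}$ when $\delta=0$. In particular, for $\beta=0$ it is exactly $2$ at every $\delta$.*

*(b) For subadditive rents on $n$ items, it is $\Theta(\min\{1/\beta,\ \log n/\log\log n\})$, with absolute constants.*

*Deterministic algorithms attain the bound $2-\beta$ in (a) and the bound in (b).*

Finally, the reduction carries over the entire trade-off between consistency and risk-sensitive robustness. Call a pair $\mu,\nu\ge1$ *approachable* if, for every $\varepsilon>0$, some algorithm is $(\mu+\varepsilon)$-consistent and $(\nu+\varepsilon)$-robust.

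**Theorem 3.7.** *For every $\delta$ and $\beta$, a pair is approachable for submodular rents if and only if it is approachable for the Bahncard problem.*

For example, the thresholds $\lambda$ and $1/\lambda$ of [15], with $\lambda\in(0,1]$, give the pair $(1+\lambda,1+1/\lambda)$ for all submodular rents and all $\delta$. Two questions remain open: (a) the exact XOS ratio when both $\beta$ and $\delta$ are positive, which we determine only within a factor $9/8$, and (b) the best additive term in Theorem 3.4.

## 4. PROOFS

Several lower bounds use Yao's principle. If a random input gives $\mathbb E[\mathrm{ALG}]\ge\rho\,\mathbb E[\mathrm{OPT}]$ for every deterministic algorithm, then every randomized algorithm has $\delta$-CR at least $\rho$, for every $\delta$.

### 4.1 Submodular rents: Theorems 3.1 and 3.7

**The algorithm.** Fix $U=u$ and define
$$\Phi_t(S)=\sum_{i\in S}c_i\phi_i(u)+\sum_{r\le t}h_r(E\setminus S).$$
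This function is submodular, so it has a smallest minimizer $S_t$. The algorithm owns $S_t$ in round $t$.

These sets are nested, by Topkis's argument [16]. Indeed, submodularity of $\Phi_{t-1}$ and monotonicity of $h_t$ give
$$\Phi_{t-1}(S_{t-1}\cap S_t)+\Phi_t(S_{t-1}\cup S_t)\le\Phi_{t-1}(S_{t-1})+\Phi_t(S_t).$$
Since $S_t$ minimizes $\Phi_t$, the intersection minimizes $\Phi_{t-1}$, so $S_{t-1}\subseteq S_t$.

As in [11], we have $h_t(E\setminus S_t)\le\Phi_t(S_t)-\Phi_{t-1}(S_{t-1})$. Summing up to the last round $T$ gives
$$\mathrm{ALG}\le b+\Phi_T(S_T)+c(S_T).\tag{3}$$

**The decomposition.** Let $\mathcal B=\{y: y(M)\le H(M)\ \forall M,\ y(E)=H(E)\}$ be the base polytope of $H$. It is nonempty and compact, and its points are nonnegative because $H$ is monotone. We use Edmonds' greedy theorem [9]: if $y$ minimizes $\langle x,\cdot\rangle$ over $\mathcal B$, then $y(M)=H(M)$ for every set of the form $M=\{i:x_i<u\}$.

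Let $F_i$ be the CDF of item $i$'s threshold, so that $\phi_i(u)=\inf\{s:F_i(s)\ge u\}$. Choose $y\in\mathcal B$ minimizing the convex function
$$\sum_i\int_0^{y_i}F_i(z/c_i)\,dz,$$
and set $s_i=y_i/c_i$. By first-order optimality, $y$ minimizes $\langle x,\cdot\rangle$ over $\mathcal B$ for some $x$ with $F_i(s_i-)\le x_i\le F_i(s_i)$.

For any $u$, the set $M_u=\{i:x_i<u\}$ therefore satisfies $H(M_u)=y(M_u)$. Moreover, $\phi_i(u)\ge s_i$ on $M_u$ and $\phi_i(u)\le s_i$ off $M_u$. Hence
$$\Phi_T(E\setminus M_u)=\sum_ic_i\min\{\phi_i(u),s_i\}.$$
On the other hand, $y\in\mathcal B$ gives $\Phi_T(S)\ge\sum_{i\in S}c_i\phi_i(u)+\sum_{i\notin S}c_is_i$ for every $S$. So the displayed sum equals $\Phi_T(S_T)$, and every $i\in S_T$ has $\phi_i(u)\le s_i$.

Put $b_0=b-\kappa H(E)=b-\kappa\sum_ic_is_i\ge0$. Then (3) gives (1), and $y\in\mathcal B$ gives (2).

**Upper bounds.** By (2), $\mathrm{OPT}\ge b_0+\sum_ic_iB^*(s_i)$. By (1) and subadditivity of CVaR, the algorithm's $\delta$-CR is at most the largest $\delta$-CR of the assigned strategies.

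For Theorem 3.7, assign the strategy for "buy" to the items of $\hat S$ and the strategy for "do not buy" to the rest. Robustness has just been shown. Consistency follows by taking expectations in (1) and applying (2) to $\hat S$.

**Lower bounds.** It remains to pass from rounds to continuous time. Give any algorithm a single item of price $1$, a fixed prediction if it uses one, and rounds with rent $\varepsilon$ and base cost $\kappa\varepsilon$. Let $C_m$ be its cost on $m$ rounds. Set $\Theta=k\varepsilon$ if it buys in round $k$, and $\Theta=\infty$ if it never buys. For $s=m\varepsilon+r$ with $0\le r<\varepsilon$, checking the cases $k\le m$ and $k>m$ gives
$$B(\Theta,s)\le(1+\varepsilon)C_m+(1+\kappa)r.$$

Let $J(s)$ be any of the nondecreasing benchmarks $B^*(s)$, $1+\kappa s$, and $(1+\kappa)s$. Either $J(s)=J(m\varepsilon)+(1+\kappa)r$ or $J(s)\ge1$. Hence, if $a\ge1$ and $\mathrm{CVaR}_\delta[C_m]\le aJ(m\varepsilon)$ for all $m$, then
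$$\mathrm{CVaR}_\delta[B(\Theta,s)]\le\big((1+\varepsilon)a+(1+\kappa)\varepsilon\big)J(s)\quad\text{for all }s.$$
This holds at every risk level, including $0$, with the same $\Theta$. Letting $\varepsilon\to0$ completes both proofs. ∎

### 4.2 Expiring purchases: Theorem 3.2

Draw a threshold $\theta$ from a Bahncard strategy, and suppose first that it is finite. Let $\Phi_t(X)$ be $\theta X(t)$ plus the rent of the schedule $X$ through round $t$, excluding base costs. Let $X_t$ be a minimizer with the fewest leases, and put $N_t=X_t(t)$.

We claim that $N_r\le X_t(r)$ for $r<t$. Otherwise, write $A=X_r$ and $Z=X_t$, so that $A(r)\ge Z(r)+1$. On $\{0,\dots,r\}$ define
$$A'=\max\{A-1,Z\},\qquad Z'=\min\{A,Z+1\},$$
and let $Z'=Z+1$ after $r$. Both are nondecreasing and vanish at $0$.

On $\{0,\dots,r\}$ we have $A'+Z'=A+Z$, and over any window the increment of $A'$ lies between those of $A$ and $Z$. By convexity, the combined rent through round $r$ does not increase. Over a window ending after $r$, the increment of $Z'$ is at least that of $Z$, and each $g$ is nonincreasing. Finally, $A'(r)=A(r)-1$ and $Z'(t)=Z(t)+1$. Therefore
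$$\Phi_r(A')+\Phi_t(Z')\le\Phi_r(A)+\Phi_t(Z).$$
So $A'$ is a minimizer with fewer leases than $A$, a contradiction.

By the claim, $N_t$ is nondecreasing, and the algorithm plays $X(t)=N_t$. Also $N_t-N_r\ge X_t(t)-X_t(r)$. Its rent in round $t$ is thus at most that of $X_t$, which is at most $\min\Phi_t-\min\Phi_{t-1}$. Writing $G(\theta)=\min\Phi_T$, we obtain $\mathrm{ALG}\le b+G(\theta)+N_T$.

The function $G$ is concave and piecewise linear with integer slopes. It vanishes at $0$, and for large $\theta$ it equals the rent of buying nothing. Hence $G(\theta)=\sum_j\min\{\theta,s_j\}$ for finitely many $s_j$ that sum to this rent. Since $N_T$ is a supergradient of $G$ at $\theta$, it is at most $|\{j:\theta\le s_j\}|$. With $b_0=b-\kappa\sum_js_j\ge0$,
$$\mathrm{ALG}\le b_0+\sum_jB(\theta,s_j),\qquad \mathrm{OPT}=b+G(1)=b_0+\sum_jB^*(s_j).$$
For $\theta=\infty$ the algorithm buys nothing, and the same bound holds. Subadditivity of CVaR gives the upper bound. For the lower bound, place the single-item input of Section 4.1 within one validity period. ∎

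### 4.3 Peak-aware scheduling: Corollary 3.3

We split demand into layers, as in [18]. Layer $\ell>0$ is the instance whose rounds are those with $d_t\ge\ell$, with
$$b_t=p_t,\qquad h_t(M)=(p_g-p_t)\mathbf 1\{M\cap W_t\ne\emptyset\}.$$
These rents are submodular, and $b_t\ge\kappa h_t(E)$. Only finitely many distinct layers occur. Given a schedule with peaks $P_i$, buying $i$ in the layers $\ell\le P_i$ shows that $\int\mathrm{OPT}_\ell\,d\ell\le\mathrm{OPT}$.

Run the algorithm of Theorem 3.1 on every layer with the same $U$. Let $v_t$ be the measure of the layers in $(0,d_t]$ that own all of $W_t$. The bill is at most $\int\mathrm{ALG}_\ell\,d\ell$, and $v_t$ is an integer if all demands are. This gives the upper bound $\alpha_\delta$. In the real case, use the risk-neutral optimal threshold and draw $\mathbb E[v_t]$. The bill is convex, so Jensen's inequality gives ratio $\alpha_0$.

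For the lower bounds, take one charge of price $1$, with $d_t=1$, $p_t=\kappa\varepsilon$, and $p_g=(1+\kappa)\varepsilon$. In the integer case this is the single-item input of Section 4.1. In the real case, replacing $v_t$ by $\mathbf 1\{v_t>U'\}$, for one independent uniform $U'$, preserves the expected bill. So the ratio is at least $\alpha_0$. ∎

### 4.4 Diversification: Theorem 3.4

**Breakable graphs.** Buy the $o(n)$ deleted vertices at the start. The remaining rents split over the components $C$. Give each component $\kappa$ times its own full rent as base cost. The unassigned base cost plus the sum of the components' optima is at most $\mathrm{OPT}$.

In the risk-neutral optimal threshold, spread the mass at $\infty$ uniformly over $(0,L]$, where $L\ge1$. Since $B(\theta,s)-B(\infty,s)\le\mathbf 1\{s-1<\theta\le s\}$, the new threshold satisfies $\mathbb E B(\Theta,s)\le\alpha_0B^*(s)+1/L$.

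Apply Theorem 3.1 independently to the components. Then $\mathbb E[\mathrm{ALG}]\le\alpha_0\mathrm{OPT}+n/L+o(n)$. By (1), the cost of component $C$ lies in an interval of length $(L+1)|C|$. The total cost therefore has standard deviation at most $(L+1)\sqrt{n\max_C|C|}=(L+1)\,o(n)$. CVaR exceeds the mean by at most $1/(1-\delta)$ standard deviations, so it suffices to let $L\to\infty$ slowly.

**Finding an expander.** Suppose that $(\Gamma_n)$ is not breakable. We claim that, for some $\eta>0$ and infinitely many $n$, it has an induced subgraph on $k\ge\eta n$ vertices in which every vertex set $M$ has edge boundary $|\partial M|\ge\eta\min\{|M|,k-|M|\}$.

Otherwise, for each $\eta$ and all large $n$, repeatedly split any part of size at least $\eta n$ along a violating cut. A vertex is on the smaller side at most $1+\log_2(1/\eta)$ times. So at most $\eta(1+\log_2(1/\eta))n$ edges are cut. Deleting an endpoint of each and letting $\eta\to0$ slowly would break the graphs.

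**The hard input.** Work in this subgraph, let $d$ bound its degrees, and put $\varepsilon=1/k$. Every round has base cost $\kappa\varepsilon k$ and rent $\varepsilon(|M|+|\partial M|/d)$. This rent is local, because
$$|M|+\frac{|\partial M|}d=\frac2d\sum_e\mathbf 1\{M\cap e\neq\emptyset\}+\sum_{i\in M}\Big(1-\frac{\deg i}d\Big).$$
After $m$ rounds, buying everything or nothing shows that $\mathrm{OPT}\le kB^*(m\varepsilon)$.

Suppose that the stated guarantee holds. Let $\Theta_i\in[0,\infty]$ be $\varepsilon$ times the number of rounds preceding the purchase of $i$. Stopping after $\lfloor s/\varepsilon\rfloor+1$ rounds gives, uniformly in $s$,
$$\mathrm{CVaR}_\delta\Big[\frac1k\sum_iB(\Theta_i,s)+\frac1{dk}\sum_{ij}\big|\min\{\Theta_i,s\}-\min\{\Theta_j,s\}\big|\Big]\le\alpha_0B^*(s)+o(1),\tag{4}$$
where $ij$ ranges over edges. For every $\theta\in[0,\infty]$,
$$\int_0^\infty B(\theta,s)e^{-s}ds=1+\kappa=\alpha_0\int_0^\infty B^*(s)e^{-s}ds.\tag{5}$$

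Replace CVaR by the mean in (4) and integrate against $e^{-s}$. This yields $\mathbb E\sum_{ij}|e^{-\Theta_i}-e^{-\Theta_j}|=o(k)$. Let $\bar\Theta$ be a median of the $\Theta_i$. Applying expansion to each level set gives
$$\mathbb E\sum_i|e^{-\Theta_i}-e^{-\bar\Theta}|=o(k).$$

Pass to a subsequence along which $\bar\Theta$ converges in law to some $\Theta$ on $[0,\infty]$. The function $B(\cdot,s)$ is bounded and is discontinuous only at $s$. So, unless $s$ is an atom of $\Theta$, the bounded variables $\frac1k\sum_iB(\Theta_i,s)$ converge in law to $B(\Theta,s)$. For these $s$, (4) gives
$$\mathbb E B(\Theta,s)\le\mathrm{CVaR}_\delta[B(\Theta,s)]\le\alpha_0B^*(s).$$
By (5), both inequalities are equalities for almost every $s$. Since $\delta>0$, for such $s$ we have $B(\Theta,s)=\alpha_0B^*(s)$ almost surely. But $B(\theta,s)$ is always either $(1+\kappa)s$ or at least $1$, and for small $s$ the value $\alpha_0B^*(s)$ lies strictly between these. This is a contradiction. ∎

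### 4.5 Necessity of submodularity: Theorem 3.5

Sufficiency follows from Section 4.1, whose lower bound uses additive rents. For necessity, we show that the ratio exceeds $\alpha_0$ at $\delta=0$.

A non-submodular rent has a two-item minor that, after scaling, satisfies $h(\{1,2\})=1$ and $h(\{1\})+h(\{2\})=1-\Delta$ with $\Delta>0$. Give both items price $1$, and always take $b_t=\kappa h_t(E)$. Round $1$ has rent $\varepsilon h$, after which the input stops with probability $\varepsilon$. Otherwise, each item in turn receives an independent season. Every round of a season charges rent $\eta$ for that item, and then ends the season with probability $\eta$.

In a season, every purchase time, including never, has expected rent plus price equal to $1$. An algorithm that buys nothing in round $1$ thus pays at least $\varepsilon+2(1-\varepsilon)$ in expectation beyond base costs. One that buys something pays at least $1+(1-\varepsilon)$. In both cases,
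$$\mathbb E[\mathrm{ALG}]\ge(1+\kappa)(2-\varepsilon).$$

Offline, buy exactly the items whose seasons have total rent above $1$. As $\eta\to0$, these totals become independent exponentials of mean $1$. With $q=1-1/e$, the expected offline cost tends to
$$\kappa(2-\varepsilon)+\varepsilon^2+(1-\varepsilon)\big[2q+\varepsilon(q-\Delta q(1-q))\big]=(\kappa+q)(2-\varepsilon)-\varepsilon\Delta q(1-q)+O(\varepsilon^2).$$
For small $\varepsilon$ and then small $\eta$, the ratio exceeds $(1+\kappa)/(\kappa+q)=\alpha_0$. ∎

### 4.6 Upper bounds in Theorem 3.6

We use a primal–dual scheme in the style of [3]. Say that $h$ has *$(K,\gamma)$-shares* if, for every $M$, some $w\ge0$ supported on $M$ satisfies
$$w(M)\le\gamma h(M),\qquad h(M)\le w(O)+K\,h(E\setminus O)\quad\text{for all }O\subseteq E.$$

Keep counters $y_i$, initially zero. In round $t$, run a clock from $0$ to $1$. While the missing set is $M$, raise $y$ at the rate $w$ associated with $h_t$ and $M$. Buy $i$ when $y_i$ reaches $Kc_i$.

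Let $P$ be the integral of $h_t(M)$ over all clocks. The rent paid is at most $P$, the purchases cost at most $\gamma P/K$, and $P\le H(E)$. For an optimal set $O$, we also have $P\le y(O)+KH(E\setminus O)\le K(\mathrm{OPT}-b)$. Thus
$$\mathrm{ALG}\le b+(1+\gamma/K)P\le(K+\gamma)\,\mathrm{OPT}.$$

**XOS rents.** An additive function attaining $h(M)$, restricted to $M$, gives $(1,1)$-shares. Then $\mathrm{ALG}\le b+2P$, $\mathrm{OPT}\ge b+P$, and $b\ge\kappa P$. So the ratio is at most $(\kappa+2)/(\kappa+1)=2-\beta$.

For $\delta=0$, run this algorithm with probability $1/(1+\beta)$, and otherwise never buy. Since $\beta H(E)\le(1-\beta)b$, the expected cost is at most $2(b+P)/(1+\beta)$.

**Subadditive rents.** For every integer $K\ge1$, these have $(K,\gamma)$-shares with $\gamma=n^{1/K}$. The argument resembles the pricing arguments of [7]. Let $M\neq\emptyset$. By the minimax theorem, it suffices to show that every random set $O$ satisfies
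$$\gamma p\,h(M)+K\,\mathbb E h(E\setminus O)\ge h(M),\qquad\text{where }p=\max_{i\in M}\Pr[i\in O].$$
This is clear if $\gamma p\ge1$. Otherwise, the complements of $K$ independent copies of $O$ cover $M$ with probability at least $1-np^K\ge1-\gamma p$, and subadditivity gives the inequality.

Taking $K=\lceil2\ln n/\ln\ln n\rceil$ gives ratio $O(\log n/\log\log n)$. Never buying has ratio at most $1/\beta$. ∎

### 4.7 Lower bound in Theorem 3.6(a)

The input hides an offline solution that pays $1$ per stage in rent and $1$ in purchases. Roughly, to keep its rent below $1/(1-\tau)$, an algorithm must buy every item whose conditional probability of belonging to that solution exceeds $\tau$. This costs $1/\tau$ per stage, and the two costs sum to at least $4$.

**Construction.** Fix an integer $m\ge12$. There are $N=m^2$ cohorts of items and $N'=N+m-1$ stages of $K=m^3$ rounds each. Put $T=KN'$, and take a tree of depth $T$ with branching $m^2T$. Choose a uniform leaf $\omega$, with path $v_0,\dots,v_T$.

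For $1\le r\le N$, the items of cohort $r$ are all assignments $\xi$ of bits to the nodes at depths $K(r+l-1)$, for $l=1,\dots,m-1$. Let $\pi_r$ be the product distribution under which a bit at the $l$-th of these depths equals $1$ with probability $l/(l+1)$. Item $\xi$ has price $m\pi_r(\xi)$.

For a leaf $\omega'$, let $O_{\omega'}$ consist of the items whose bits on the path to $\omega'$ are all $1$. Each cohort contributes price exactly $1$ to $O_{\omega'}$. For a node $v$, define the XOS function
$$f_v(M)=\max\{w(M):w\ge0,\ w(E)\le4,\ w(E\setminus O_{\omega'})\le1\text{ for all leaves }\omega'\text{ below }v\}.$$
Round $t$ has $h_t=f_{v_{t-1}}/K$ and $b_t=4\kappa/K$. Buying $O_\omega$ shows that $\mathrm{OPT}\le(4\kappa+2)N'$.

**What low rent implies.** Fix a deterministic algorithm with missing sets $M_t$, and put $\rho_t=f_{v_{t-1}}(M_t)\le4$. Suppose that $M_t\neq\emptyset$ and $\rho_t<4$. LP duality gives $z_0,z_{\omega'}\ge0$ with
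$$4z_0+\sum_{\omega'}z_{\omega'}=\rho_t,\qquad z_0+\sum_{\omega':\,\xi\notin O_{\omega'}}z_{\omega'}\ge1\quad(\xi\in M_t).$$
Here $z_0<1$ and $(1-z_0)/(\rho_t-4z_0)\ge1/\rho_t$. Normalizing therefore gives a distribution $\lambda_t$ on the leaves below $v_{t-1}$ such that
$$\lambda_t\{\omega':\xi\in O_{\omega'}\}\le1-1/\rho_t\quad\text{for all }\xi\in M_t.\tag{6}$$
In particular, $\rho_t\ge1$.

Choose $\lambda_t$ as a function of $v_{t-1}$. At most $m$ children of $v_{t-1}$ carry mass above $1/m$. So, with probability at least $1-1/m$, every $\lambda_t$ gives mass at most $1/m$ to the leaves below $v_t$. Fix such an $\omega$. We may assume that no $M_t$ is empty, since buying everything costs $mN\ge4N'$.

**Forced purchases.** Consider a stage $i$ with $m\le i\le N$, and let $R_i$ be the $m^2$-th smallest $\rho_t$ in it. The rent of this stage is at least $(1-1/m)R_i$. Suppose that $R_i<4$. Set $\tau=1-1/R_i$ and $j_i=\lceil m\tau\rceil+2\le m$, and *mark* the pairs $(i,j)$ with $j_i\le j\le m$.

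We claim that, for each marked pair, the algorithm spends at least $(1-1/m)\,m/j$ on cohort $r=i-j+1$. Call an item of this cohort *alive* if its $j-1$ bits on $v_0,\dots,v_{K(i-1)}$ all equal $1$. The alive items have total price $m/j$. Draw $\xi$ from $\pi_r$ conditioned on being alive. Then $\Pr[\xi\in O_{\omega'}]=j/m$ for each leaf $\omega'$ below $v_{K(i-1)}$.

Take $m^2$ rounds $t$ of the stage with $\rho_t\le R_i$, and put
$$Y_t=\lambda_t\{\omega'\text{ not below }v_t:\ \xi\in O_{\omega'}\}.$$
Then $Y_t\le1$ and $\mathbb E Y_t\ge(j-1)/m\ge\tau+1/m$, so $\Pr[Y_t>\tau]\ge1/m$. Under the conditioning, $Y_t$ depends only on bits in the subtrees rooted at the siblings of $v_t$. These subtrees are disjoint for different $t$, so the $Y_t$ are independent.

By (6), $\xi$ is bought if any $Y_t$ exceeds $\tau$. This has probability at least $1-(1-1/m)^{m^2}\ge1-1/m$. Prices are proportional to $\pi_r$, so the claim follows.

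**Summing.** Give a marked pair $(i,j)$ weight $a_j$, where $a_j=m/j-m/(j+1)$ for $j<m$ and $a_m=1$. Then $\sum_{l\ge j}a_l=m/j$. A cohort has at most one marked pair for each $j$. By the claim for its smallest marked $j$, the spending on it is at least $1-1/m$ times its marked weight. Regrouping by stage, total purchases cost at least $(1-1/m)\sum_{i:R_i<4}m/j_i$.

For each stage in this sum,
$$R_i+\frac m{j_i}\ge\frac1{1-\tau}+\frac1{\tau+3/m}\ge\frac4{1+3/m}.$$
The other stages with $m\le i\le N$ have $R_i=4$. Hence
$$\mathbb E[\mathrm{ALG}]\ge4\kappa N'+\Big(1-\frac1m\Big)^2\frac{4(N-m+1)}{1+3/m}=\big(4\kappa+4-O(1/m)\big)N'.$$
Letting $m\to\infty$ gives the ratio $(4\kappa+4)/(4\kappa+2)=2/(1+\beta)$. ∎

### 4.8 Lower bound in Theorem 3.6(b)

Let $n$ be large, give all items price $1$, and let $K$ be the largest integer with $K^{3K}\le n$. Thus $K=\Theta(\log n/\log\log n)$. Take a tree of depth $T=2K^K$ and branching $D=2TK$. Its leaves can be assigned sets $O_\omega\subseteq E$ with two properties:

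1. Every $O_\omega$ has at most $2n/K$ items.
2. For any $T/2$ pairwise disjoint, nonempty sets $J$ of fewer than $K$ leaves each, $\big|\bigcup_J\bigcap_{\omega\in J}O_\omega\big|\ge n/2$.

To see this, put each item in each $O_\omega$ independently with probability $1/K$. A fixed union as in property 2 contains each item independently with probability at least $1-(1-K^{-K})^{K^K}\ge1-1/e$. By Hoeffding's inequality and a union bound, the failure probability is at most
$$D^Te^{-2n/K^2}+D^{KT^2/2}e^{-n/30}=o(1).$$

Let $f_v(M)$ be the least number of leaves $\omega'$ below $v$ whose sets $E\setminus O_{\omega'}$ cover $M$, capped at $K$ and equal to $K$ if there is no cover. This function is monotone and subadditive. Choose a uniform leaf $\omega$ with path $v_0,\dots,v_T$, and set $h_t=\frac n{KT}f_{v_{t-1}}$ and $b_t=\kappa n/T$. Buying $O_\omega$ gives $\mathrm{OPT}\le(\kappa+3/K)n$.

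Fix a deterministic algorithm, and call round $t$ *cheap* if $f_{v_{t-1}}(M_t)<K$. In a cheap round, the algorithm owns $\bigcap_{\omega'\in J_t}O_{\omega'}$ for some nonempty set $J_t$ of fewer than $K$ leaves below $v_{t-1}$, which we choose as a function of $v_{t-1}$. With probability at least $1-TK/D=1/2$, no $J_t$ contains a leaf below $v_t$, so the $J_t$ are pairwise disjoint.

In that event, if at least $T/2$ rounds are cheap, property 2 shows that purchases cost at least $n/2$. Otherwise, the rent is at least $n/2$. The ratio is therefore at least
$$\frac{\kappa+1/4}{\kappa+3/K}\ge\frac1{4\beta+12/K}=\Omega(\min\{1/\beta,K\}).\qquad∎$$
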